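# Data-Driven Moving Horizon Estimators for Unstable Linear Systems: An Entropy Law for the State Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often the state of an unknown linear system must be measured for a data-driven estimator to keep track of it. The system is observable, has Gaussian noise, and runs in open loop with an input of bounded second moment. Inputs and outputs are read at every step, whereas noisy state samples are taken on request. For an unstable system, the best time-averaged mean-square error at a low sampling rate $r$ is $re^{2h/r}$, up to factors independent of $r$. Here $h$ is the sum of $\log|\lambda|$ over the unstable roots of the minimal polynomial. The lower bound holds for every estimator and every adaptive sampling rule, in almost every choice of state coordinates. The upper bound is attained by a data-driven moving horizon estimator (DDMHE) that uses no model. For spectral radius one, white Gaussian input and unknown noise covariances, an analogous law holds in logarithmic time. With $r\log T$ samples up to time $T$, the best logarithmically averaged error is $e^{(1+o(1))\kappa/r}$ as $r\to0$, where $\kappa$ is the sum of the squared sizes of the Jordan blocks on the unit circle.

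## I. Introduction

Input–output data fix the state of an unknown linear system only up to a change of coordinates. An estimator of the physical state therefore needs direct state measurements, such as laboratory assays, which are slow and costly. Duan, He, Lv and Wen [1] designed a moving horizon estimator for this setting from a dense input–output record and sparse noisy state samples. They also raised the question of the least amount of data needed for a given accuracy.

Existing methods fall into two groups. *Offline* methods build the estimator from a fixed record [1]–[3]. The error bounds in [1] assume a bounded second moment of the state, and those in [3] assume that the data stay in a compact region. *Online* methods continue to learn during operation. Outputs can be predicted online for non-explosive systems [4]. For the state, Ye et al. [5] showed that outputs alone are insufficient, and obtained sublinear regret from randomly timed queries when the system is stable.

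These guarantees on the state leave out a basic property of model-based estimation: the error of a Kalman filter stays bounded even when the state does not. A learned estimator has no obvious reason to share this property, because any error in its coordinates is multiplied by the growing state. The issue already arises for a single integrator, and hence for the robotic example in [1]. To our knowledge, the state sampling rate needed to restore the property has not been determined.

For *known* unstable systems, data-rate theorems give the least communication compatible with bounded error, over digital links [6], [7] and Gaussian channels [8]. They do not apply directly here. Every output reaches the estimator, and with a known model no state sample would be needed. This paper shows that ignorance of the model alone produces a law of the same form. The results concern observable linear Gaussian systems with open-loop inputs of bounded second moment, and are as follows.

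1. For an unstable system, every scheme with sampling rate $r$ and average error $D$ satisfies $h\le\frac r2\log(1+cD/r)$ in almost every coordinate system, with an explicit $c$ (**Theorem 1**). In particular, no finite offline record suffices.

2. A DDMHE that chooses its own sampling times (**Algorithm 1**) attains $D=O(re^{2h/r})$ (**Theorem 2**). This matches the lower bound up to a constant factor, with no restriction on the Jordan structure.

3. For spectral radius one and white Gaussian input, the same DDMHE comes arbitrarily close to the Kalman error, in logarithmic average, with $O(\log T)$ samples. If the noise covariances are unknown, $o(\log T)$ samples give infinite error in almost every coordinate system, and the exponent of the DDMHE at low rates is optimal (**Theorem 3**).

Several tools are borrowed. Sampling by leverage comes from selective sampling [9] and online row sampling [10]. The regression identity in Lemma 1 is known [11], and Lemma 3 is a form of Rissanen's argument [12]. Wei [13] related cumulative prediction errors to log-determinants when all responses are observed. The degeneracy caused by repeated explosive roots is studied in [14].

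*Notation:* Logarithms are natural. The vector $a_{[s,t]}$ stacks $a_s,\dots,a_t$. The symbols $\rho(A)$, $\|\cdot\|_F$ and $\mathrm{KL}$ denote spectral radius, Frobenius norm and Kullback–Leibler divergence. "Almost every" refers to Lebesgue measure. In proofs, $K$ is a constant that is independent of time and may change between occurrences.

## II. Problem Formulation

### A. System Description

Consider
$$x_{t+1}=Ax_t+Bu_t+\omega_t,\qquad y_t=Cx_t+\nu_t,\qquad t\ge0, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The variables $x_0\sim\mathcal N(0,\Sigma_0)$, $\omega_t\sim\mathcal N(0,Q)$ and $\nu_t\sim\mathcal N(0,R)$ are mutually independent, with positive definite covariances. The model $\theta=(A,B,C,Q,R,\Sigma_0)$ is unknown.

**Assumption 1.** The input sequence is independent of $x_0$, of all noises and of the estimator's randomization. Its law does not depend on $\theta$, and $\sup_t\mathbb E\|u_t\|^2<\infty$.

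**Assumption 2.** The pair $(C,A)$ is observable.

Under Assumption 2, the error covariance $P_t$ of the Kalman filter converges to a matrix $P$, and the steady-state filter is stable [15]. A known model thus gives the error $\operatorname{tr}P$ without state samples.

Write the minimal polynomial of $A$ as $\lambda^q-\sum_{k=1}^qc_k\lambda^{q-k}$, with roots $\lambda_1,\dots,\lambda_q$. Let $k_1,k_2,\dots$ be the sizes of the complex Jordan blocks of $A$ whose eigenvalues have modulus one. Define
$$h=\sum_{|\lambda_i|>1}\log|\lambda_i|,\qquad c_A=\sum_{k=1}^q|c_k|,\qquad \kappa=\sum_ik_i^2 .$$
If each unstable eigenvalue has a single Jordan block, $h$ is the usual topological entropy of $A$. Otherwise it is smaller.

### B. Data Collection

A state sample at time $t$ is
$$\bar x_t=x_t+\chi_t,\qquad\chi_t\sim\mathcal N(0,\sigma_\chi^2I),\quad\sigma_\chi>0,$$
where the $\chi_t$ are independent of each other and of everything above.

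At each $t\ge1$, a *scheme* reads $u_{t-1}$ and $y_t$ and chooses $s_t\in\{0,1\}$. It receives $\bar x_t$ if $s_t=1$, and then outputs $\hat x_t$. Both decisions may be any measurable functions of the data received so far and of private randomness. The scheme may also hold an independent offline record of inputs, outputs and state samples, of any fixed length, collected under Assumption 1. Let $N_T=\sum_{t=1}^Ts_t$.

### C. Problem Statement

The *sampling rate* and *error* of a scheme on a model are
$$r=\limsup_{T\to\infty}\frac{\mathbb EN_T}{T},\qquad D=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\hat x_t-x_t\|^2 .$$
When $\rho(A)=1$, the state grows polynomially, and we use the logarithmic versions
$$r_{\log}=\limsup_{T\to\infty}\frac{\mathbb EN_T}{\log T},\qquad D_{\log}=\limsup_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\frac{\mathbb E\|\hat x_t-x_t\|^2}{t}.$$
Summation by parts gives $D_{\log}\le D$.

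**Problem 1.** Find the smallest error compatible with a given sampling rate, and attain it without knowing $\theta$.

No lower bound can hold for every single model, since a scheme may happen to contain that model's Kalman filter. We therefore consider, for invertible $M$, the models
$$\theta_M=(MAM^{-1},\,MB,\,CM^{-1},\,MQM^\top,\,R,\,M\Sigma_0M^\top).$$
They share the same input–output law and the same $h$, $c_A$ and $\kappa$. The lower bounds will hold for almost every $M$, even for schemes that know $\theta$.

## III. DDMHE Design

Fix a horizon $L\ge n$, and let $z_t\in\mathbb R^d$ stack $y_{[t-L,t]}$ and $u_{[t-L,t-1]}$. An unconstrained moving horizon estimator with quadratic cost and no arrival cost is a linear map of $z_t$. The proposed DDMHE learns such a map by ridge regression of the state samples on their windows.

The main design choice is the sampling rule. It has a parameter $\gamma$ and two modes:

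- the *linear mode*, with $w_t=1$ and $\gamma\ge1$;
- the *logarithmic mode*, with $w_t=1/t$ and $\gamma>0$.

**Algorithm 1 (DDMHE).** For $1\le t<L$, sample the state and output $\bar x_t$. Set $V_L=I$ and $\Theta_L=0$. For $t=L,L+1,\dots$:

1. Compute $\ell_t=z_t^\top V_t^{-1}z_t$ and $\pi_t=\min\{1,\;w_t(1+\ell_t)/\gamma\}$.
2. Draw an independent $U_t$, uniform on $[0,1]$. Set $s_t=1$ if $U_t\le\pi_t$, and $s_t=0$ otherwise.
3. Output $\hat x_t=\bar x_t$ if $\pi_t=1$, and $\hat x_t=\Theta_tz_t$ otherwise.
4. Update $V_{t+1}=V_t+s_tz_tz_t^\top$ and $\Theta_{t+1}=\Theta_t+s_t(\bar x_t-\Theta_tz_t)z_t^\top V_{t+1}^{-1}$.

Each step costs $O(d^2)$ arithmetic operations.

**Remark 1.** Least squares controls the squared errors at the sampled times, each divided by $1+\ell_t$. Sampling with probability proportional to $1+\ell_t$ cancels this divisor. A bound at the few sampled times then becomes a bound on the average over all times.

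## IV. DDMHE Performance Analysis

This section first relates the error of Algorithm 1 to its number of samples. It then treats unstable and marginally stable systems in turn.

### A. Error and Sample Count of the DDMHE

For Algorithm 1, let $\bar N_T=\sum_{t=L}^T\mathbb E\pi_t=\mathbb EN_T-(L-1)$.

**Proposition 1.** *Let Assumptions 1 and 2 hold. There is a finite $\delta_L\ge0$, independent of $\gamma$, such that with $\sigma_L^2=\operatorname{tr}P+\delta_L+n\sigma_\chi^2$, both modes satisfy, as $T\to\infty$,*
$$\sum_{t=L}^Tw_t\big(\mathbb E\|\hat x_t-x_t\|^2+n\sigma_\chi^2\big)\le(\sigma_L^2+o(1))\,\gamma\bar N_T+2n\sigma_\chi^2\sum_{t=L}^Tw_t\mathbb E\pi_t, \tag{2}$$
$$\sum_{t=L}^T\mathbb E\Big[\pi_t\log\frac{\gamma\pi_t}{w_t}\Big]\le\mathbb E\log\det V_{T+1}. \tag{3}$$
*If $\rho(A)\le1$, then $\delta_L\to0$ exponentially as $L\to\infty$.*

The proof is in Section VII-B. The size of the state enters only through the determinant in (3).

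### B. Optimal Sampling Rate for Unstable Systems

**Theorem 1.** *Let Assumption 1 hold and $\rho(A)>1$. For every scheme and almost every $M$, the following holds on $\theta_M$. If $\bar r>0$ and $r\le\bar r$, then*
$$h\le\frac{\bar r}{2}\log\Big(1+\frac{c_A^2D}{n\sigma_\chi^2\,\bar r}\Big),\qquad\text{that is,}\qquad D\ge\frac{n\sigma_\chi^2}{c_A^2}\,\bar r\,\big(e^{2h/\bar r}-1\big). \tag{4}$$
*In particular, $r=0$ implies $D=\infty$. The same holds if only $(A,B,C)$ is transformed by $M$, while $Q$ and $\Sigma_0$ stay fixed.*

The proof is in Section VII-C. The first inequality in (4) has the form of the Shannon–Hartley formula, with the sampling rate as bandwidth and the estimation error as power.

**Remark 2.** By the last assertion and Fubini's theorem, (4) holds for almost every unstable triple $(A,B,C)$ when the covariances are fixed and known. An estimator built only from an offline record has $r=0$. Hence the bounded-state assumption of [1] cannot simply be dropped, however that record is processed.

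**Theorem 2.** *Let Assumptions 1 and 2 hold and $\rho(A)>1$. There is $K_A\ge1$, depending only on the minimal polynomial of $A$, such that for every $\gamma\ge1$ the linear mode of Algorithm 1 has $r\ge1/\gamma$ and*
$$\gamma\le K_Ae^{2h/r},\qquad D\le3\sigma_L^2\gamma r\le3K_A\sigma_L^2\;re^{2h/r}. \tag{5}$$

The proof is in Section VII-D. The first inequality shows that $r\to0$ as $\gamma\to\infty$. Every $\gamma$ gives the trade-off (5), so the algorithm need not know $h$.

**Corollary 1.** *Under the hypotheses of Theorem 2, consider a budget $r\le\bar r\le1$. Algorithm 1 meets it with $D=O(\bar re^{2h/\bar r})$ on every $\theta_M$. For every scheme and almost every $M$, meeting it forces $D=\Omega(\bar re^{2h/\bar r})$. The constants do not depend on $\bar r$. In this sense, the least rate that achieves error $D$ is*
$$r^*(D)=\frac{2h}{\log D+\log\log D+O(1)},\qquad D\to\infty .$$

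This follows from (4) and from (5) with $\gamma=K_Ae^{2h/\bar r}$.

**Remark 3.** Suppose the model were known but no outputs were available. Propagating periodic state samples would give an error of at most $\rho(A)^{2/r}$ times a polynomial in $1/r$. If the minimal polynomial has two or more unstable roots, then $h>\log\rho(A)$. At low rates, losing the model is then exponentially more costly than losing every output sensor.

### C. Optimal Sampling Rate for Marginally Stable Systems

Here "marginally stable" means $\rho(A)=1$, with Jordan blocks allowed.

**Assumption 3.** The inputs are i.i.d. $\mathcal N(0,\sigma_u^2I)$ with $\sigma_u\ge0$.

**Theorem 3.** *Let Assumptions 1–3 hold and $\rho(A)=1$.*

*(i) For every $\gamma>0$, the logarithmic mode of Algorithm 1 has $1/\gamma\le r_{\log}<\infty$, and*
$$\gamma r_{\log}\le e^{\kappa/r_{\log}},\qquad D_{\log}\le\operatorname{tr}P+\delta_L+\sigma_L^2(\gamma r_{\log}-1). \tag{6}$$

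*(ii) There is $c>0$, depending only on $\theta$ and $\sigma_u$, such that for every scheme and almost every $M$, the following holds on $\theta_M$. If $0<\bar r\le1$ and $r_{\log}\le\bar r$, then*
$$1+\frac{D_{\log}}{n\sigma_\chi^2\,\bar r}\ge c\,\bar r^{\,8n^2}e^{\kappa/\bar r}. \tag{7}$$
*In particular, $\mathbb EN_T=o(\log T)$ implies $D_{\log}=D=\infty$.*

The proof is in Section VII-E. Taking $\gamma=e^{\kappa/\bar r}/\bar r$ in (6) gives $r_{\log}\le\bar r$ and
$$D_{\log}\le\operatorname{tr}P+\delta_L+\sigma_L^2\big(e^{\kappa/\bar r}-1\big).$$
By (7), the exponent $\kappa/\bar r$ is optimal as $\bar r\to0$. For any $\varepsilon>0$, the same bound shows that
$$\mathbb EN_T\le(1+o(1))\,\frac{\kappa\log T}{\log(1+\varepsilon/\sigma_L^2)} \tag{8}$$
samples suffice for $D_{\log}\le\operatorname{tr}P+\delta_L+\varepsilon$.

**Remark 4.** Theorem 3 is narrower than Theorems 1 and 2. Its upper bound concerns the logarithmic average. Its lower bound uses that $Q$ is unknown. At low rates the two bounds differ by a power of $\bar r$, and (8) is not claimed to be optimal as $\varepsilon\to0$.

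## V. Examples

The following examples are analytical.

*Series elastic actuator.* The continuous-time robot model in [1] has a characteristic polynomial proportional to $s(0.06s^3+0.32s^2+0.6s+1.1)$. The cubic is Hurwitz, so the exact discretization has $\rho(A)=1$ and $\kappa=1$. Under process noise, the rigid-body angle is a random walk, and the second moment of the state is unbounded over an infinite horizon. In the setting of Theorem 3, order $\log T$ state samples are necessary and sufficient for finite $D_{\log}$.

*Target tracking.* The constant-velocity model in the plane has two Jordan blocks of size two at the eigenvalue 1. Thus $\kappa=8$ in (7) and (8).

*Failure of periodic sampling.* Let $A=\operatorname{diag}(2,-2)$ and $C=[1\;\;1]$, so that $h=2\log2$. Every scheme that samples exactly at the even times has $D=\infty$ on almost every $\theta_M$, as shown at the end of Section VII-C. Algorithm 1 has finite error on this system at arbitrarily low rates.

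## VI. Conclusion

This paper has studied the state sampling rate needed to estimate an unknown, observable linear Gaussian system in open loop. For unstable systems, the optimal error has order $re^{2h/r}$, and a recursive DDMHE attains it. For marginally stable systems under white Gaussian input and unknown covariances, $\kappa$ replaces $2h$ in logarithmic time. Exact leading constants and feedback inputs remain open.

## VII. Appendix

### A. Four Basic Lemmas

**Lemma 1.** *Apply step 4 of Algorithm 1 to any finite sequence $(z_t,\bar x_t,s_t)$, and let $V$ be the final matrix. For every $\Theta$,*
$$\log\det V=\sum_ts_t\log(1+\ell_t),\qquad\sum_ts_t\frac{\|\bar x_t-\Theta_tz_t\|^2}{1+\ell_t}\le\|\Theta\|_F^2+\sum_ts_t\|\bar x_t-\Theta z_t\|^2 . \tag{9}$$
*Moreover, compare the law of the samples $\bar x_t=\Theta z_t+\chi_t$ with its mixture over matrices $\Theta$ having i.i.d. $\mathcal N(0,\sigma_\chi^2)$ entries. For given $z_t$ and any adaptive choice of $s_t$, the log-likelihood ratio is at most*
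$$\frac n2\log\det V+\frac{\|\Theta\|_F^2}{2\sigma_\chi^2}. \tag{10}$$

*Proof.* The identity is the matrix determinant lemma. Before step $t$, the ridge objective equals its minimum plus $\|(\Theta-\Theta_t)V_t^{1/2}\|_F^2$. Adding $\|\bar x_t-\Theta z_t\|^2$ therefore raises the minimum by $\|\bar x_t-\Theta_tz_t\|^2/(1+\ell_t)$. Summing gives the inequality. Under the mixture, a requested sample has conditional law $\mathcal N(\Theta_tz_t,\sigma_\chi^2(1+\ell_t)I)$. Multiplying these densities and using (9) gives (10). ∎

When $\rho(A)>1$, let $\mu(\lambda)=\sum_{k=0}^g\mu_k\lambda^k$ be the monic factor of the minimal polynomial that contains exactly the roots outside the unit circle.

**Lemma 2.** *Let Assumption 1 hold and $\rho(A)>1$. For $v_t=x_t$ and for $v_t=z_{t+L}$,*
$$\mathbb E\log\det\Big(I+\sum_{t=1}^Tv_tv_t^\top\Big)\le2hT+O(\log T),$$
*and $\mathbb E\|\sum_k\mu_kv_{t+k}\|^2$ grows at most polynomially in $t$. Also, $T^{-1}\log\det(I+\sum_{t=1}^Tx_tx_t^\top)\to2h$ in probability.*

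*Proof.* Let $\Pi$ be the spectral projector onto the unstable subspace, and $A_u$ the restriction of $A$ to it. The series
$$\phi=\Pi x_0+\sum_{s\ge0}A_u^{-s-1}\Pi(Bu_s+\omega_s)$$
converges in mean square, and $x_t-A^t\phi$ has a polynomially bounded second moment.

Let $X=[\phi,A\phi,\dots,A^{g-1}\phi]$, and let $F$ be the companion matrix of $\mu$, so that $AX=XF$. Put $f_t=F^tf_0$, where $f_0$ is the first unit vector. In both cases $v_t=Jf_t+\psi_t$, with $\mathbb E\|J\|_F^2<\infty$ and $\mathbb E\|\psi_t\|^2$ polynomially bounded. For $v_t=x_t$ we have $J=X$. The claim about $\sum_k\mu_kv_{t+k}$ follows from $\mu(F)=0$.

Let $\Phi_T=\sum_{t=1}^Tf_tf_t^\top$. The matrix $F^{-1}$ is stable with cyclic vector $f_0$, so $F^{-T}\Phi_T(F^{-T})^\top$ has a positive definite limit. Hence $\log\det\Phi_T=2hT+O(1)$ and $\Phi_T^{-1}\to0$.

Each of the matrices $I+\sum_tv_tv_t^\top$ and $I+J\Phi_TJ^\top$ is at most $2+2\sum_t\|\psi_t\|^2$ times the other. Furthermore,
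$$\det(I+J\Phi_TJ^\top)=\det\Phi_T\,\det(\Phi_T^{-1}+J^\top J).$$
Jensen's inequality now gives the upper bound.

For the convergence, it suffices that $X$ has full column rank almost surely. Rank deficiency means that a proper divisor of $\mu$ annihilates $\phi$, which confines $\phi$ to finitely many proper subspaces of the unstable subspace. But $\phi$ has a density on that subspace, because of its independent summand $\Pi x_0$. ∎

**Lemma 3.** *Let $\mathbb P_M$ be a measurable family of laws indexed by matrices $M$, and let $\mathbb P_*$ be another law on the same filtered space $(\mathcal F_j)$. Write $\mathrm{KL}_j(M)$ for the divergence of $\mathbb P_M$ from $\mathbb P_*$ on $\mathcal F_j$. Let $\mathcal E_j$ be $\mathcal F_j$-measurable random ellipsoids, possibly empty, whose volumes have a deterministic bound $e^{-aj+o(j)}$ with $a>0$. Then for almost every $M$,*
$$\mathbb P_M(M\in\mathcal E_j)\to1\quad\text{implies}\quad\liminf_j\mathrm{KL}_j(M)/j\ge a.$$

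*Proof.* Fix a rational $a'\in(0,a)$. Let $\epsilon_j(M)$ be the $\mathbb P_M$-probability that $M\in\mathcal E_j$ and that the likelihood ratio on $\mathcal F_j$ is at most $e^{a'j}$. Then
$$\int\epsilon_j(M)\,dM\le e^{a'j}\int\mathbb P_*(M\in\mathcal E_j)\,dM\le e^{(a'-a)j+o(j)} .$$
This is summable, so $\epsilon_j(M)\to0$ for almost every $M$. If also $\mathbb P_M(M\in\mathcal E_j)\to1$, the log-likelihood ratio exceeds $a'j$ with probability tending to one. Its negative part has expectation at most $1/e$. Let $a'\uparrow a$. ∎

When $\rho(A)=1$, let $v_t\in\mathbb R^{n_c}$ be the coordinates of the spectral projection of $x_t$ for the eigenvalues of modulus one, and let $A_c$ be the corresponding matrix. Define $\mathcal I_j=[2^j,2^{j+1})$ and
$$\Gamma_t=\sum_{s=0}^{t-1}A_c^s(A_c^s)^\top,\qquad G_j=\sum_{t\in\mathcal I_j}\frac{v_tv_t^\top}{t},\qquad Z_j=\max_{t\in\mathcal I_{j+1}}v_t^\top G_j^{-1}v_t .$$

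**Lemma 4.** *Let Assumptions 1 and 3 hold and $\rho(A)=1$. Then $\log\det\Gamma_t=\kappa\log t+O(1)$. For all large $j$,*
$$\mathbb E\big[(\det\Gamma_{2^j}/\det G_j)^{1/4}\big]\le K,\qquad\mathbb E\big[Z_j^{1/(8n)}\big]\le K .$$

*Proof.* A change of basis alters $\log\det\Gamma_t$ by $O(1)$. It thus suffices to consider one block $\lambda(I+S)$ of size $k$, where $|\lambda|=1$, $S$ is the upper shift, and adjoints replace transposes. Scale row and column $i$ of its Gramian by $t^{-(k-i+1/2)}$. The result converges to the Gram matrix of the functions $s^{k-i}/(k-i)!$ on $[0,1]$, which is nonsingular. So the determinant has order $t^{k^2}$.

Since $\Gamma_t$ is increasing, it follows that $\Gamma_{t'}\preceq K\Gamma_t$ whenever $t'/t$ is bounded. Note also that $\operatorname{Cov}(v_t)\preceq K\Gamma_{t+1}$, and that $v_{t+s}$ given $v_{[0,t]}$ is Gaussian with covariance at least $\Gamma_s/K$.

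Let $\tau=\lfloor2^j/n_c\rfloor$. For $0\le s<\tau$, let $X_s$ have the columns $v_{2^j+s+i\tau}$, $0\le i<n_c$. Then $G_j\succeq(K\tau)^{-1}\sum_sX_sX_s^\top$. Convexity of $\det^{-1/4}$ gives
$$\mathbb E(\det G_j)^{-1/4}\le K\max_s\mathbb E|\det X_s|^{-1/2}.$$
Now $|\det(\Gamma_\tau^{-1/2}X_s)|$ is the product of the distances of the columns from the spans of their predecessors. Each distance is at least the modulus of a conditionally Gaussian variable of variance at least $1/K$, so its conditional moment of order $-1/2$ is bounded. This proves the first moment bound.

Put $\Gamma=\Gamma_{2^j}$, $t'=2^{j+2}$ and $Y=\max_{t\le t'}v_t^\top\Gamma^{-1}v_t$. For $s\le t'$, we have $A_c^s\Gamma(A_c^s)^\top\preceq\Gamma_{2^j+s}\preceq K\Gamma$. The matrices $\Gamma^{-1/2}A_c^s\Gamma^{1/2}$ are therefore bounded. Their determinants are $\pm1$, so their inverses are bounded too. Doob's inequality for the martingale $A_c^{t'-t}v_t$ then gives $\mathbb EY\le K$.

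Finally, $G_j\preceq Y\Gamma$, and hence $Z_j\le Y^{n_c}\det\Gamma/\det G_j$. The Cauchy–Schwarz inequality gives the second moment bound. ∎

### B. Proof of Proposition 1

First, we construct a model-based comparator. By observability, $x_{t-L+n}$ equals a linear function of $y_{[t-L,t-L+n]}$ and the inputs in that interval, plus a linear function of the noises in that interval. Start the steady-state Kalman filter from this estimate and run it to time $t$. This gives a matrix $\Theta$ for which
$$e_t=x_t-\Theta z_t$$
is a fixed linear function of $\omega_{[t-L,t-1]}$ and $\nu_{[t-L,t]}$. Since the filter is stable, $\beta_L=\mathbb E\|e_t\|^2-\operatorname{tr}P$ tends to zero exponentially in $L$.

Next, we show that the sampling rule does not unduly favor times with large $e_t$. Let $\mathcal Y_t$ be generated by $y_{[0,t]}$, all inputs and all the variables $U_s$. Then $\pi_t$ is $\mathcal Y_t$-measurable. Write $e_t=\tilde x_t+b_t$, where $\tilde x_t=x_t-\mathbb E[x_t\mid\mathcal Y_t]$.

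The Kalman error $\tilde x_t$ is independent of $\mathcal Y_t$, while $b_t$ is $\mathcal Y_t$-measurable. Thus $\mathbb E\|b_t\|^2\to\beta_L$, and
$$\mathbb E[\pi_t\|e_t\|^2]=\operatorname{tr}P_t\;\mathbb E\pi_t+\mathbb E[\pi_t\|b_t\|^2]. \tag{11}$$
Both $e_t$ and $\tilde x_t$ are linear in $x_0$ and the noises, and both are uncorrelated with $y_{[0,t-L-1]}$ given the inputs. Therefore $b_t$ is centered Gaussian and independent of $\mathcal Y_{t-L-1}$.

Write $A^{L+q}=\sum_{k=1}^qa_kA^{q-k}$. For $t\ge2L+q$,
$$z_t=\sum_{k=1}^qa_kz_{t-L-k}+\xi_t,$$
where $\xi_t$ is a fixed linear function of the noises and inputs in $[t-2L-q,t]$. Hence $\Xi_L=\sup_t\mathbb E\|\xi_t\|^2<\infty$. Put $K_L=(q+1)\max\{1,a_1^2,\dots,a_q^2\}$. Since $V_t\succeq I$ is nondecreasing and $w_t$ is nonincreasing,
$$\pi_t\le K_L\Big(\sum_{k=1}^q\pi_{t-L-k}+\frac{w_t}{\gamma}\|\xi_t\|^2\Big).$$

Split $\xi_t$ into its Gaussian part and its input part, the latter being independent of $b_t$. A centered Gaussian vector $X$ satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$, so $\mathbb E[\|\xi_t\|^2\|b_t\|^2]\le6\Xi_L\mathbb E\|b_t\|^2$. Also $w_t/\gamma\le\pi_t$ for all large $t$, and in particular $\bar N_T\to\infty$. Summing (11) yields
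$$\sum_{t=L}^T\mathbb E[\pi_t\|e_t\|^2]\le(\operatorname{tr}P+\delta_L+o(1))\bar N_T,\qquad\delta_L=K_L(q+6\Xi_L)\beta_L. \tag{12}$$
If $\rho(A)\le1$, then $K_L$ and $\Xi_L$ grow at most polynomially in $L$, so $\delta_L\to0$ exponentially.

Now take expectations in the inequality in (9). Since $U_t$ is independent of the other factors, $s_t$ may be replaced by $\pi_t$. Since $\chi_t$ is independent of $(x_t,z_t,\Theta_t,V_t)$, (12) gives
$$\sum_{t=L}^T\mathbb E\Big[\frac{\pi_t}{1+\ell_t}\big(\|x_t-\Theta_tz_t\|^2+n\sigma_\chi^2\big)\Big]\le(\sigma_L^2+o(1))\bar N_T .$$
On $\{\pi_t<1\}$, we have $\pi_t/(1+\ell_t)=w_t/\gamma$ and $\hat x_t=\Theta_tz_t$. On $\{\pi_t=1\}$, which has probability at most $\mathbb E\pi_t$, the error is $\chi_t$. This proves (2).

Inequality (3) follows from the identity in (9) and $1+\ell_t\ge\gamma\pi_t/w_t$. ∎

### C. Proof of Theorem 1

The idea is that accurate estimates reveal $M$ to exponential precision, while a sample that can be predicted accurately reveals little.

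Put $x_t^\circ=M^{-1}x_t$. In both versions of the theorem, $x_t^\circ$ obeys (1) with the matrices $(A,B,C)$. Let $\mathbb P_M$ be the law of an enlarged record, generated in the following order: the offline data, the private randomness, the trajectory $(x^\circ,u,y)$, and then the requested samples one at a time. A requested sample has conditional law $\mathcal N(Mx_t^\circ,\sigma_\chi^2I)$. Let $\mathcal F_T$ describe the record up to time $T$.

*Step 1: Lower bound on the divergence.* Fix any reference law $\mathbb P_*$ and a rational $h'\in(0,h)$. If $\log\det(I+\sum_{t=1}^Tx_t^\circ x_t^{\circ\top})\ge2h'T$, let
$$\mathcal E_T=\Big\{M':\ \|M'\|_F^2+\sum_{t=1}^T\|\hat x_t-M'x_t^\circ\|^2\le T^2\Big\}.$$
Otherwise let $\mathcal E_T$ be empty. Its volume is at most $KT^{n^2}e^{-nh'T}$.

If $D<\infty$ at $M$, then Markov's inequality and Lemma 2 give $\mathbb P_M(M\in\mathcal E_T)\to1$. Apply Lemma 3 and let $h'\uparrow h$. For almost every $M$ with $D<\infty$,
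$$\liminf_T\mathrm{KL}_T(M)/T\ge nh. \tag{13}$$

*Step 2: Upper bound on the divergence.* Fix an invertible rational matrix $M_0$ and a rational $b\ge1$. Define $\check x_t=M_0x_t^\circ$ for $t\le q$, and
$$\check x_t=M_0x_t^\circ+\sum_{k=1}^qc_k(\hat x_{t-k}-M_0x_{t-k}^\circ),\qquad t>q .$$
Under $\mathbb P_*$, generate everything except the online samples as under $\mathbb P_{M_0}$, and draw each requested sample from $\mathcal N(\check x_t,b\sigma_\chi^2I)$. There are countably many such laws, so (13) holds for all of them outside one null set.

Under $\mathbb P_M$, for $t>q$,
$$x_t-\check x_t=\sum_{k=1}^qc_k(x_{t-k}-\hat x_{t-k})+(M-M_0)\Big(x_t^\circ-\sum_{k=1}^qc_kx_{t-k}^\circ\Big).$$
The last bracket involves only $q$ consecutive noises and inputs, so its second moment is bounded. By Minkowski's inequality,
$$\limsup_T\frac1T\sum_{t\le T}\mathbb E\|x_t-\check x_t\|^2\le\big(c_A\sqrt D+K\|M-M_0\|\big)^2,$$
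where $K$ does not depend on $M_0$.

Apply the chain rule for divergence. The offline record and the initial state contribute $O(1)$. Each transition of $x^\circ$ contributes a constant $\epsilon(M,M_0)$. This constant is zero if $Q$ is transformed. If $Q$ is fixed, it is the divergence between the laws of $M^{-1}\omega_t$ and $M_0^{-1}\omega_t$, which tends to zero as $M_0\to M$. Thus
$$\mathrm{KL}_T(M)\le O(1)+T\epsilon(M,M_0)+\frac n2\Big(\log b+\frac1b-1\Big)\mathbb EN_T+\sum_{t\le T}\frac{\mathbb E\|x_t-\check x_t\|^2}{2b\sigma_\chi^2}.$$

*Step 3: Comparison.* Divide by $T$, use (13), and let $M_0\to M$. For all $b\ge1$, by continuity,
$$nh\le\frac{n\bar r}2\Big(\log b+\frac1b-1\Big)+\frac{c_A^2D}{2b\sigma_\chi^2}.$$
The choice $b=1+c_A^2D/(n\sigma_\chi^2\bar r)$ gives (4). If $r=0$, let $\bar r\downarrow0$. ∎

For the periodic example in Section V, let $\mathbb P_*$ generate the samples from the mixture in Lemma 1, with regressors $x_t^\circ$. The even-time states obey a system with matrix $A^2=4I$, whose minimal polynomial is $\lambda-4$. By (10) and Lemma 2, $\mathrm{KL}_T(M)\le nT\log2+O(\log T)$. Since $h=2\log2$, (13) fails, and so $D=\infty$ for almost every $M$.

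### D. Proof of Theorem 2

Since $\pi_t\ge1/\gamma$, we have $r\ge1/\gamma$. Inequality (2) gives $D\le3\sigma_L^2\gamma r$. From (3), Lemma 2 and $\pi\log(1/\pi)\le\sqrt\pi$,
$$r\log\gamma\le2h+\limsup_T\frac1T\sum_{t=L}^T\mathbb E\sqrt{\pi_t}. \tag{14}$$
We bound the last term by showing that $\pi_t$ is large only shortly before a sample.

*Step 1: The modes of modulus at most one are negligible.* Let $\eta_t=\sum_{k=0}^g\mu_kz_{t+k}$ and $\alpha=(\sum_k\mu_k^2)^{-1}$, so that $\alpha\eta_t\eta_t^\top\preceq\sum_{k=0}^gz_{t+k}z_{t+k}^\top$.

Let $\iota_t$ be the indicator that $U_t,\dots,U_{t+g}$ are all at most $1/\gamma$. On this event all these times are sampled. Within one residue class modulo $g+1$, define
$$H_t=I+\alpha\sum_{L\le s<t,\ s\equiv t}\iota_s\eta_s\eta_s^\top .$$
The intervals $[s,s+g]$ are disjoint and precede $t$, so $H_t\preceq V_t$.

Along the class, the terms $\iota_t\log(1+\alpha\eta_t^\top H_t^{-1}\eta_t)$ sum to the final value of $\log\det H$. By Lemma 2 and Jensen's inequality, this has expectation $O(\log T)$. The indicator $\iota_t$ has mean $\gamma^{-g-1}$ and is independent of $(\eta_t,H_t)$. Hence, for fixed $\gamma$,
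$$\sum_{t=L}^T\mathbb E\log\big(1+\alpha\eta_t^\top V_t^{-1}\eta_t\big)=O(\log T). \tag{15}$$

*Step 2: Backward decay between samples.* All roots of $\mu$ lie outside the unit circle, so the recursion defined by $\mu$ is stable in reverse time. There are thus $K_0\ge1$ and $\vartheta\in(0,1)$, depending only on $\mu$, such that every vector sequence $(\zeta_s)$ satisfies, for $k\ge0$,
$$\|\zeta_t\|\le K_0\vartheta^k\max_{0\le i<g}\|\zeta_{t+k+i}\|+K_0\sum_{i=0}^{k-1}\Big\|\sum_{l=0}^g\mu_l\zeta_{t+i+l}\Big\|. \tag{16}$$

Fix an integer $J\ge1$. Call $t$ *good* if $\eta_s^\top V_s^{-1}\eta_s\le(K_0J)^{-2}$ for all $s\in[t,t+J)$. By (15), the expected number of times $t\le T$ that are not good is $O(\log T)$.

Let $t$ be good, and let $t+j$ be the first sampled time at or after $t$. Suppose $j\ge g$. For $s\in[t,t+j)$, we have $V_s=V_t$ and $\ell_s<\gamma$. Apply (16) with $\zeta_s=V_t^{-1/2}z_s$ and $k=\min\{j-g,J\}$. This gives $\sqrt{\ell_t}\le K_0\vartheta^k\sqrt\gamma+1$, and so
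$$\sqrt{\pi_t}\le K_0\vartheta^{j-g}+K_0\vartheta^J+2/\sqrt\gamma .$$
If $j<g$, use $\sqrt{\pi_t}\le1$.

Each value of $j$ occurs for at most $N_T+1$ times $t\le T$. Sum over $t$, take expectations, and let first $T$ and then $J$ tend to infinity. With $K_1=g+K_0/(1-\vartheta)$,
$$\limsup_T\frac1T\sum_{t=L}^T\mathbb E\sqrt{\pi_t}\le K_1r+2/\sqrt\gamma .$$

*Step 3: Conclusion.* If $r\ge\gamma^{-1/2}$, then (14) gives $\log\gamma\le2h/r+K_1+2$. Otherwise $\gamma<r^{-2}\le e^{2h/r}/(2h^2)$. Thus (5) holds with $K_A=\max\{e^{K_1+2},1/(2h^2)\}$. ∎

### E. Proof of Theorem 3

*Part (i).* With $v_t$ as in Lemma 4, write $z_t=Ov_{t-L}+\psi_t$, where $O$ is a fixed matrix and $\psi_t$ has bounded covariance. Let $S_T=I+O\Gamma_TO^\top$. Then $\log\det S_T\le\kappa\log T+O(1)$.

For $t\le T$, the vector $z_t$ is centered Gaussian with covariance at most $KS_T$. Hence $Y=\max_{L\le t\le T}z_t^\top S_T^{-1}z_t$ has expectation $O(\log T)$. Since $V_{T+1}\preceq(1+N_T)(1+Y)S_T$, inequality (3), the log-sum inequality and Jensen's inequality give
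$$\bar N_T\log\frac{\gamma\bar N_T}{\sum_{t=L}^T1/t}\le\kappa\log T+d\log(1+\mathbb EN_T)+O(\log\log T).$$
It follows that $\bar N_T=O(\log T)$, and then that $r_{\log}\log(\gamma r_{\log})\le\kappa$. The bound $r_{\log}\ge1/\gamma$ holds because $\pi_t\ge\min\{1,1/(\gamma t)\}$.

Since $\bar N_T=O(\log T)$, the series $\sum_t\mathbb E\pi_t/t$ converges. Dividing (2) by $\log T$ gives $D_{\log}+n\sigma_\chi^2\le\sigma_L^2\gamma r_{\log}$, which completes (6).

*Part (ii).* Use the enlarged record of Section VII-C. The law of $(x^\circ,u,y)$ does not depend on $M$. Let $v_t$, $G_j$ and $Z_j$ refer to $x^\circ$.

Write $Mx_t^\circ=M_cv_t+M_sv_t'$, where $v_t'$ holds the stable coordinates. The pair $(M_c,M_s)$ is an invertible linear function of $M$. By Fubini's theorem, we may fix $M_s$ and prove the claim for almost every $M_c\in\mathbb R^{n\times n_c}$. Subtract $M_sv_t'$ from all online states, samples and estimates. Let $\mathcal F_j$ describe the record up to the end of $\mathcal I_j$.

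For large $j$, define
$$\check M_j=\arg\min_{M'}\sum_{t\in\mathcal I_j}\frac{\|\hat x_t-M'v_t\|^2}t,\qquad\Delta_j=\sum_{t\in\mathcal I_j}\frac{\|\hat x_t-M_cv_t\|^2}t .$$
The sequence $(\check M_j-M_c)v_t$ is a weighted orthogonal projection of the error sequence on $\mathcal I_j$. Therefore
$$\|(\check M_j-M_c)G_j^{1/2}\|_F^2\le\Delta_j. \tag{17}$$

If $\det G_j\ge\det\Gamma_{2^j}/j$, let $\mathcal E_j=\{M':\|(\check M_j-M')G_j^{1/2}\|_F\le j\}$. Otherwise let $\mathcal E_j$ be empty. By Lemma 4, its volume is at most $2^{-jn\kappa/2+o(j)}$.

If $D_{\log}<\infty$, then $\mathbb E\Delta_j=O(j)$. By (17), Lemma 4 and Markov's inequality, $M_c\in\mathcal E_j$ with probability tending to one. For any reference law and almost every such $M_c$, Lemma 3 gives
$$\liminf_j\frac{\mathrm{KL}_j(M_c)}{j\log2}\ge\frac{n\kappa}2. \tag{18}$$

Now fix a rational $b\ge1$ and construct $\mathbb P_*$. The trajectory and the private randomness keep their laws. The offline record and the samples in finitely many initial blocks are generated from $\theta$, at a divergence cost of $O(1)$. For each later block $\mathcal I_{j+1}$, draw a fresh matrix $\Theta'$ with i.i.d. $\mathcal N(0,\sigma_\chi^2)$ entries, and generate the requested samples as
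$$\check M_jv_t+\Theta'\sqrt b\,G_j^{-1/2}v_t+\chi_t .$$
The true law corresponds to $\Theta'=(M_c-\check M_j)G_j^{1/2}/\sqrt b$.

Suppose $k$ samples are taken in $\mathcal I_{j+1}$. The Gram matrix of their regressors $\sqrt b\,G_j^{-1/2}v_t$ has rank at most $\min\{k,n\}$ and norm at most $bkZ_j$. By (10) and (17), the block contributes at most
$$\frac n2\min\{k,n\}\log(1+bkZ_j)+\frac{\Delta_j}{2b\sigma_\chi^2}$$
to the log-likelihood ratio.

Let $a=1/(8n)$. Since $\log x\le x$, we have $a\log(1+Z_j)\le\log(1/\bar r)+\bar r(1+Z_j)^a$. Hence, for every $k\ge0$,
$$\min\{k,n\}\log(1+bkZ_j)\le k\Big(\log b+n+8n^2\log\frac1{\bar r}\Big)+8n^2\bar r(1+Z_j)^a .$$
By Lemma 4, $\mathbb E(1+Z_j)^a\le K$. Sum over the blocks, take expectations and use (18). For all $b\ge1$, by continuity,
$$\kappa\le\bar r\Big(\log b+8n^2\log\frac1{\bar r}+K\Big)+\frac{D_{\log}}{n\sigma_\chi^2b},$$
where $K$ depends only on $\theta$ and $\sigma_u$. The choice $b=1+D_{\log}/(n\sigma_\chi^2\bar r)$ gives (7) with $c=e^{-K-1}$. If $r_{\log}=0$, let $\bar r\downarrow0$. ∎
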